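# Locally Private Sampling with Many Users: Exact Minimax Risks under Limited Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy is usually justified by aggregation: each report is noisy, but a server can combine many of them. For the generation of synthetic samples, the exact trade-off between privacy and accuracy is known for one user. We determine what more users can add. Each of $N$ users holds a distribution whose density ratio to a public reference lies in a given bounded interval. Each sends one arbitrary $\varepsilon$-private message, without interaction, and the server outputs a sample.

If the reference is atomless and the shared random seed has finite length, the minimax risk for every $N$ equals the risk for one user. This holds for every $f$-divergence with $f(0)<\infty$, even when all users hold the same distribution. If the reference is uniform on $k$ points, the seed takes $B$ values and the users hold the same distribution, the risk follows a staircase as $\kappa=k/B\to\infty$. For each fixed integer $r\ge1$ and $\kappa^{(r-1)/r}\ll N\ll\kappa^{r/(r+1)}$, it converges to the risk of one user with budget exactly $r\varepsilon$.

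## I. INTRODUCTION

This paper studies how well a server can generate synthetic data from many locally private users. The setting is that of Husain, Balle, Cranko and Nock [1]. A user holds a whole distribution and releases a sample from a nearby member of a *mollifier*, a set of distributions with pairwise ratios at most $e^\varepsilon$. Park, Asoodeh and Lee [2] found the exact worst-case error of the best such release. This error is large when the user's distribution can be far from the public reference, so it is natural to ask whether many users together can reduce it.

The main contribution is an exact answer for non-interactive protocols and the bounded-ratio class of [2]. With an atomless reference and a finite shared seed, aggregation gains nothing in the worst case: forwarding the mollified sample of a random user is minimax optimal. With a uniform reference on a large finite domain and identical users, the gain comes in whole multiples of $\varepsilon$. The effective budget rises from $r\varepsilon$ to $(r+1)\varepsilon$ at the birthday threshold for $(r+1)$-fold collisions. Neither the budgets nor the orders of the thresholds lose a logarithmic factor.

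The lower bounds must cover messages of any length and servers that combine them in any way. The main tool is an estimator for rare events under a product of mollified distributions. It locates a probability of order $\lambda$ within a factor of about $e^{r\varepsilon}$ from $O(\lambda^{-1/(r+1)})$ samples per factor, however many factors there are.

Section II gives the model, the algorithm and the estimator's guarantee. Section III states the theorems and compares them with earlier work. Section IV discusses their limits. The proofs are in the Appendix.

## II. METHOD

Fix $\varepsilon>0$, a reference distribution $Q_0$ on a space $\mathcal X$, and numbers $0\le a<1<b<\infty$. Users hold distributions from the class
$$\mathcal P=\{P:\ aQ_0\le P\le bQ_0\}.$$

Error is measured by an $f$-divergence $D_f(P,Q)=\int f(dP/dQ)\,dQ$, with the usual convention for a singular part. Throughout, $f:[0,\infty)\to\mathbb R$ is convex and continuous, and $f(1)=0$. This includes total variation (TV), KL, squared Hellinger and $\chi^2$. We write $d_f(x,y)$ for the divergence between Bernoulli laws with means $x$ and $y$, and $\mathrm{kl}(x,y)$ in the KL case. We also write $\mu(g)=\int g\,d\mu$. Logarithms are natural.

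**Definition 1 (Mollifier [1]).** A set of distributions is a $t$-mollifier if $Q\le e^tQ'$ for all its members $Q,Q'$.

**Definition 2 (Protocol).** A seed $U$, independent of the data, is known to the users and the server. Given $U$, the users independently send one message each, in arbitrary measurable spaces. For each user and each seed value, the message laws over all possible inputs form an $\varepsilon$-mollifier. The server outputs $Y\in\mathcal X$, a randomized function of the seed and the messages.

Let $B$ bound the number of seed values. Thus $B=1$ means no shared randomness, as in [1], and we write $B=\infty$ for an unrestricted seed. Taking infima over protocols, define
$$\mathcal R_f^{\rm same}(N,B)=\inf\ \sup_{P_1=\dots=P_N=P\in\mathcal P}D_f\big(P,\mathsf{Law}(Y)\big),$$
$$\mathcal R_f^{\rm mix}(N,B)=\inf\ \sup_{P_1,\dots,P_N\in\mathcal P}D_f\big(\bar P,\mathsf{Law}(Y)\big),\qquad \bar P=\frac1N\sum_iP_i .$$
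Clearly $\mathcal R_f^{\rm same}\le\mathcal R_f^{\rm mix}$. Our lower bounds are for the smaller risk, where every user knows the target exactly.

**The one-user benchmark.** Put
$$p=\frac{1-a}{b-a},\qquad \theta(t)=\frac{pe^t}{pe^t+1-p},\qquad R_f(t)=d_f\big(bp,\min\{bp,\theta(t)\}\big).$$
For a reference density on $\mathbb R^d$, $R_f(t)$ is the minimax risk of one user with budget $t$ [2, Theorem 3.3].

We use the linear sampler of [2] that attains this risk. Let $x_P=(dP/dQ_0-a)/(b-a)$, so that $0\le x_P\le1$ and $Q_0(x_P)=p$. Let $t'=\min\{t,\log(b/a)\}$, with $t'=t$ if $a=0$, and set
$$A_t(P)=\frac{1+(e^{t'}-1)x_P}{1+(e^{t'}-1)p}\,Q_0. \tag{1}$$
The range of $A_t$ is a $t$-mollifier.

**Pooling budgets through collisions.** If $r$ users happen to report on the same point, the server can multiply their evidence. In Algorithm 1, user $i$ computes from $P_i$ a function $q_i$ with values in $[1/(1+e^\varepsilon),\,e^\varepsilon/(1+e^\varepsilon)]$. The server has an acceptance rule $\alpha:\{0,1\}^r\to[0,1]$ with $\alpha(1,\dots,1)=1$.

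```
Algorithm 1  COLLIDE(r, α, m)
public: lists (y[u,1], ..., y[u,n]) for u = 1..B; seed U uniform on 1..B
user i: draw j_i uniformly from 1..n
        send j_i and a bit that equals 1 with probability q_i(y[U, j_i])
server: call an index crowded if at least r users chose it
        select m distinct crowded indices uniformly, in random order
        for each selected index j do
            select r distinct users of j uniformly, in random order
            with probability α(their bits), return y[U, j]
        end for
        if fewer than m indices are crowded, or none is accepted,
            return a draw from Q_0
```

The index does not depend on the data and the bit is a randomized response, so each message is $\varepsilon$-private. Let $g(y)$ be the mean of $\alpha$ on $r$ independent bits of mean $\bar q(y)=\frac1N\sum_iq_i(y)$.

**Proposition 3.** *Let $Q_0$ be uniform on $[k]$, and fix $r$ and $\varepsilon$. Suppose that $\kappa=k/B\to\infty$ and $N/\kappa^{(r-1)/r}\to\infty$. Then $n$, $m$ and the lists can be chosen so that the TV distance between $\mathsf{Law}(Y)$ and $gQ_0/Q_0(g)$ tends to zero, uniformly in $\alpha,q_1,\dots,q_N$.*

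**Estimating rare events.** The next lemma is the reason no protocol beats collisions. From now on, $r\ge1$ is an integer and $\Gamma=e^{r\varepsilon}$.

**Lemma 4.** *Let $\ell_1,\dots,\ell_N$ be measures of mass at most one, and let $K$ be a measurable function from the product of their spaces to $[0,1]$. Let $\lambda,\eta\in(0,1]$ and*
$$T=\big\lceil 576(r+1)e^{(2r+3)\varepsilon}\,\eta^{-3}\lambda^{-1/(r+1)}\big\rceil .$$
*There is a measurable function $L\ge0$ of an $N\times T$ array $W$ with the following property. Take any probability measures $\mu_i$ with $\ell_i\le\mu_i\le e^\varepsilon\ell_i$, draw the entries $W_{i,t}\sim\mu_i$ independently, and put $\nu=\int K\,d\mu_1\cdots d\mu_N$. Then*

* *(a) $\mathbb E L\le\nu$;*
* *(b) $\mathbb E\big[(L-\nu)_+\mathbf 1\{\Gamma L>\lambda\}\big]\le2\sqrt\Gamma\,\eta\nu$;*
* *(c) $\mathbb E(\nu-\Gamma L)_+\le5\eta\nu$ whenever $\nu\ge\lambda$.*

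The function $L$ does not depend on the $\mu_i$, and $T$ does not depend on $N$.

To see how the lemma is used, let $K$ be the probability that the server outputs a given point, and take $\lambda\approx1/k$. Then $O(Nk^{1/(r+1)})$ private messages locate the whole output law within a band of ratio $\Gamma$. If this number is $o(k)$, those messages say almost nothing about the input at a typical point. The server therefore does no better than an $r\varepsilon$-mollifier chosen in advance.

## III. RESULTS

**Theorem 5 (No gain from aggregation).** *Let $Q_0$ be atomless. For all finite $N$ and $B$,*
$$\mathcal R_f^{\rm same}(N,B)=\mathcal R_f^{\rm mix}(N,B)=R_f(\varepsilon).$$
*The optimum is attained when user $i$ sends a sample from $A_\varepsilon(P_i)$ and the server forwards one of these uniformly at random.*

Thus the architecture proposed in [1], one mollified sample per user, is minimax optimal with sampler (1) among all protocols with a finite seed. Its worst-case error cannot be reduced by recruiting more users.

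**Theorem 6 (The staircase).** *Let $Q_0$ be uniform on $[k]$. Fix $a,b,\varepsilon,f,r$, and let $\kappa=k/B\to\infty$.*

* *(i) If $N/\kappa^{r/(r+1)}\to0$, then $\liminf\mathcal R_f^{\rm same}(N,B)\ge R_f(r\varepsilon)$.*
* *(ii) If $r=1$ or $N/\kappa^{(r-1)/r}\to\infty$, then $\limsup\mathcal R_f^{\rm same}(N,B)\le R_f(r\varepsilon)$.*
* *(iii) If $N/\kappa^{(r-1)/r}\to\infty$, then $\limsup\mathcal R_{\rm TV}^{\rm mix}(N,B)\le b\coth(\varepsilon/2)/(2\sqrt r)$.*

*Moreover, for all finite $k,N,B$ and a constant $C=C(r,\varepsilon,b)$,*
$$\mathcal R_{\rm TV}^{\rm same}(N,B)\ge R_{\rm TV}(r\varepsilon)-C\big(N\kappa^{-r/(r+1)}\big)^{1/6}. \tag{2}$$

Between consecutive thresholds, a polynomial increase in the number of users leaves the limiting risk unchanged. For example, take $a=0$, $b=100$, $\varepsilon=1$ and $N\approx\kappa^\gamma$.

| Range of $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
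|---|---|---|---|---|---|
| Effective budget | 1 | 2 | 3 | 4 | 5 |
| Limit of $\mathcal R^{\rm same}_{\rm TV}$ | 0.973 | 0.931 | 0.831 | 0.645 | 0.400 |

**Corollary 7.** *In the setting of Theorem 6 with $a=0$, each of $\mathcal R_{\rm TV}^{\rm same}$ and $\mathcal R_{\rm TV}^{\rm mix}$ tends to zero if and only if $\liminf\log N/\log\kappa\ge1$.*

The restriction behind these results is not specific to $\mathcal P$.

**Theorem 8 (Structure of output laws).** *Consider any $N$-user protocol with $B=1$, arbitrary input sets and outputs in $[k]$. For every $r\ge1$ and $\delta\in(0,1)$, there is a family of at most*
$$\exp\big(C(r,\varepsilon,\delta)\,Nk^{1/(r+1)}\big)$$
*$r\varepsilon$-mollifiers such that every output law is within TV distance $\delta$ of a member of one of them.*

Finally, Theorem 5 needs its restriction on the seed. When the seed may contain samples from $Q_0$, logarithmically many identical users suffice. Define
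$$c_\varepsilon=\max_{0<q<1}\ \mathrm{kl}\Big(\frac{qe^\varepsilon}{qe^\varepsilon+1-q},\,q\Big).$$

**Theorem 9 (Unrestricted seed).** *Let $Q_0$ be atomless and $a=0$. Fix $\varepsilon>0$ and $\gamma\in(0,1)$, and let $b\to\infty$. Then $\mathcal R_{\rm TV}^{\rm same}(N,\infty)\to0$ if $Nc_\varepsilon\ge(1+\gamma)\log b$, and $\mathcal R_{\rm TV}^{\rm same}(N,\infty)\to1$ if $Nc_\varepsilon\le(1-\gamma)\log b$.*

With a finite seed, the same problem has risk $(b-1)/(b-1+e^\varepsilon)$ for every $N$.

**Related work.** The closest result is that of Park, Asoodeh and Lee [2], which gives the case $N=B=1$ of Theorem 5 for densities on $\mathbb R^d$. The class $\mathcal P$, the function $R_f$ and sampler (1) are theirs. Later work treats public priors [3], local minimax risk [4], Wasserstein error [5] and the release of several samples [6, 7]. These optimality results concern one data holder. Sampling with a trusted curator was introduced in [8]. Simulating a sample from players who each hold one observation was studied under communication constraints in [9].

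Shared randomness is known to give polynomial savings in locally private testing [10]. The effective domain size $k/B$ appeared for testing in [11], and the lists in Algorithm 1 play a similar role.

Several ideas in the proofs have earlier sources. The lower envelope $\ell_i$ is the privacy blanket of [12]. Replacing a player by a sample of its messages goes back to the square-root lower bounds for simultaneous messages [13, 14]. Separating a few concentrated coordinates from a spread remainder was suggested by the spread method for sunflowers [15], although no result from there is used. Theorem 9 is a short application of standard tools, namely correlated sampling as in [16] and unary encoding [17]. The new ingredients are Lemma 4 and the exact lower bounds derived from it.

## IV. DISCUSSION AND CONCLUSION

In this model, the value of additional users depends on how many of them can report on the same random point. With an atomless reference and a finite seed, the crowd is worth one user. With a uniform reference on a large finite domain, a crowd of identical users between consecutive thresholds is worth as many budgets as the size of its largest collisions.

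The results concern pure local privacy and non-interactive protocols. The risks are worst-case over all of $\mathcal P$, and smaller classes, such as parametric families, can benefit from aggregation. The lower bounds apply to the marginal law of each point when a server outputs many points, but the upper bounds are for one point.

Two quantities remain undetermined. One is the limiting risk when $N$ is a constant multiple of a threshold. The other is the exact value of $\mathcal R_f^{\rm mix}$ beyond the first step.

## APPENDIX: PROOFS

### A. Proof of Lemma 4

Set
$$z=e^\varepsilon(\eta^2\lambda)^{-1/(2r+2)},\qquad \rho=144\,\Gamma^2e^\varepsilon z^2 .$$
Then $z\ge e^\varepsilon$, $\log\rho\ge2$, $\rho^{r+1}\ge2/\lambda$ and $T\ge4(r+1)\rho/\eta^2$. Let $\hat\mu_i$ be the empirical measure of row $i$ of $W$.

**Step 1: construction.** We integrate out the coordinates from last to first. Moderate values are averaged over the sample, and large values are integrated against $\ell_i$. A variable $w$ counts the uses of the second option.

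Define polynomials $F_i(m_1,\dots,m_i;w)$ in $w$, starting from $F_N=K$, and write $L_i=F_i(\,\cdot\,;1)$. Fix a prefix $(m_1,\dots,m_{i-1})$ and regard $F_i$ and $L_i$ as functions of $m_i$. For this prefix, put
$$c=4\Gamma\big(e^\varepsilon\ell_i(L_i)+\lambda\big),\qquad J=\{L_i>9z^2c\},\qquad I=J^{\mathsf c},\qquad \chi=\mathbf 1\{\hat\mu_i(L_i\mathbf 1_I)\le c\},$$
$$F_{i-1}=\chi\,\hat\mu_i(F_i\mathbf 1_I)+w\,\ell_i(F_i\mathbf 1_J).$$
The estimator is $L=L_0$. Its definition does not involve the $\mu_i$.

For the analysis, define $H_N=K$ and, with the same $I,J,\chi$,
$$H_{i-1}=\chi\,\hat\mu_i(H_i\mathbf 1_I)+\mu_i(H_i\mathbf 1_J).$$
All these functions are bounded and measurable, and the polynomials have nonnegative coefficients. At stage $i$, the objects $F_i,H_i,c,I,J$ depend on $W$ only through rows $i+1,\dots,N$.

**Step 2: a deterministic comparison.** We claim that
$$L_i\le H_i\le\Gamma L_i+\eta\sqrt{\lambda L_i}. \tag{3}$$

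First we show $F_i(\,\cdot\,;z)\le\sqrt{L_i}$ by backward induction. It holds for $i=N$ because $K\le\sqrt K$. Let $s_I=\chi\hat\mu_i(L_i\mathbf 1_I)$ and $s_J=\ell_i(L_i\mathbf 1_J)$. Both are at most $c$, and their sum is $L_{i-1}$. Apply Jensen's inequality on $I$, and $\sqrt{L_i}\le L_i/(3z\sqrt c)$ on $J$. This gives
$$F_{i-1}(\,\cdot\,;z)\le\sqrt{s_I}+\frac{s_J}{3\sqrt c}\le\sqrt{s_I+s_J}.$$
The last step uses $\sqrt{s_I+s_J}+\sqrt{s_I}\le3\sqrt c$.

Next, $\ell_i\le\mu_i\le e^\varepsilon\ell_i$ gives $L_i\le H_i\le F_i(\,\cdot\,;e^\varepsilon)$ by induction. For every integer $j\ge0$,
$$e^{j\varepsilon}\le\Gamma+(e^\varepsilon/z)^{r+1}z^j=\Gamma+\eta\sqrt\lambda\,z^j .$$
Applying this to each coefficient of $F_i$ proves (3). In particular,
$$H_i+\lambda\le2\Gamma(L_i+\lambda). \tag{4}$$

**Step 3: the error at one stage.** Fix the prefix and rows $i+1,\dots,N$. Put
$$h=\mu_i(H_i),\qquad \Delta=(\hat\mu_i-\mu_i)(H_i\mathbf 1_I),\qquad Z=(1-\chi)\,\hat\mu_i(H_i\mathbf 1_I).$$
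Then $H_{i-1}=h+\Delta-Z$, and $\Delta$ has mean zero over row $i$. By (4) and $L_i\le H_i$,
$$2(h+\lambda)\le c\le4\Gamma e^\varepsilon(h+\lambda). \tag{5}$$
If $\chi=0$, then $Z>c\ge2(h+\lambda)$, so $\Delta\ge Z-h\ge\max\{Z/2,\,h+\lambda\}$. Hence in all cases
$$0\le Z\le\frac{2\Delta^2}{h+\lambda}. \tag{6}$$

Let $\psi(\xi)=\xi\log\xi-\xi+1$ and $\Phi(s)=(s+\lambda)\log(1+s/\lambda)-s$. On $[0,\infty)$ the function $\Phi$ is increasing, with $\Phi(0)=0$ and $\Phi''(s)=1/(s+\lambda)$. For $s,s'\ge0$,
$$\Phi(s')-\Phi(s)-\Phi'(s)(s'-s)=(s+\lambda)\,\psi\Big(\frac{s'+\lambda}{s+\lambda}\Big)\le\frac{(s'-s)^2}{s+\lambda}. \tag{7}$$

Take $\xi=(H_i+\lambda)/(h+\lambda)$. On $I$, (4) gives $H_i+\lambda\le36\Gamma z^2c$, so $\xi\le\rho$ by (5). The function
$$\frac{\psi(\xi)}{(\xi-1)^2}=\int_0^1\frac{1-s}{1+s(\xi-1)}\,ds$$
is decreasing, and $\psi(\rho)\ge\frac12\rho\log\rho$. Therefore $(\xi-1)^2\le(2\rho/\log\rho)\,\psi(\xi)$ on $I$. On $J$ we have $H_i\ge L_i>9c$, so $\xi\ge18$ and $\psi(\xi)\ge1$. Together these give
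$$\mu_i\big((H_i\mathbf 1_I-h)^2\big)\le\frac{2\rho}{\log\rho}\,(h+\lambda)^2\,\mu_i(\psi(\xi)).$$
The left side bounds the variance of $H_i\mathbf 1_I$. Using the identity in (7), we obtain
$$\mathbb E_{\text{row }i}\,\frac{\Delta^2}{h+\lambda}\le\tau\big[\mu_i(\Phi(H_i))-\Phi(h)\big],\qquad \tau=\frac{2\rho}{T\log\rho}\le\frac{\eta^2}{2(r+1)\log\rho}. \tag{8}$$

**Step 4: summing over the stages.** Let $\mu_{<i}$ and $\mu_{\le i}$ denote the product measures on prefixes, and define
$$V_i=\mathbb E\int\frac{\Delta^2}{h+\lambda}\,d\mu_{<i},\qquad \mathcal E_i=\mathbb E\int\big[\mu_i(\Phi(H_i))-\Phi(h)\big]\,d\mu_{<i}.$$
By (8), $V_i\le\tau\mathcal E_i\le\mathcal E_i/2$. Since $0\le H_{i-1}\le h+\Delta$, monotonicity of $\Phi$ and (7) give
$$\mathbb E\int\Phi(H_{i-1})\,d\mu_{<i}\le\mathbb E\int\Phi(H_i)\,d\mu_{\le i}-\mathcal E_i+V_i .$$
Sum over $i$, and use $\Phi(H_0)\ge0$ and $\Phi(K)\le K\Phi(1)\le K\log(2/\lambda)$. This yields $\sum_i\mathcal E_i\le2\nu(r+1)\log\rho$, and hence
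$$\sum_iV_i\le\eta^2\nu. \tag{9}$$

**Step 5: concentration.** Let $X_i=\int H_i\,d\mu_{\le i}=\int h\,d\mu_{<i}$ for $i\ge1$, and $X_0=H_0$. Then $X_N=\nu$ and
$$X_{i-1}=X_i+D_i-\int Z\,d\mu_{<i},\qquad D_i=\int\Delta\,d\mu_{<i}.$$
Given rows $i+1,\dots,N$, the variable $X_i$ is fixed and $D_i$ has mean zero. By (6) and (9),
$$(1-2\eta^2)\nu\le\mathbb EH_0\le\nu. \tag{10}$$
By Cauchy–Schwarz, $\mathbb E[D_i^2/(X_i+\lambda)]\le V_i$.

Let $G(s)=\Phi(s)-\Phi(\nu)-\Phi'(\nu)(s-\nu)$ for $s\ge\nu$, and $G(s)=0$ for $s<\nu$. The function $G$ is nondecreasing and continuously differentiable, and $\Phi-G$ is convex. So the upper bound in (7) also holds for $G$, and
$$G(X_{i-1})\le G(X_i+D_i)\le G(X_i)+G'(X_i)D_i+\frac{D_i^2}{X_i+\lambda}.$$
Taking expectations and summing gives $\mathbb EG(H_0)\le\eta^2\nu$. Since $G(s)\ge(s-\nu)_+^2/(2(s+\lambda))$,
$$\mathbb E\,\frac{(H_0-\nu)_+^2}{H_0+\lambda}\le2\eta^2\nu. \tag{11}$$

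**Step 6: conclusion.** Part (a) follows from $L\le H_0$ and (10).

For (b), the event $\Gamma L>\lambda$ implies $H_0+\lambda\le2\Gamma H_0$. By Cauchy–Schwarz, (10) and (11), the expectation in (b) is at most $(2\eta^2\nu\cdot2\Gamma\nu)^{1/2}$.

For (c), let $\nu\ge\lambda$. Cauchy–Schwarz and (11) give $\mathbb E(H_0-\nu)_+\le2\eta\nu$. Then (10) gives $\mathbb E(\nu-H_0)_+\le4\eta\nu$. Finally, by (3),
$$\mathbb E(\nu-\Gamma L)_+\le\mathbb E(\nu-H_0)_++\eta\sqrt{\lambda\,\mathbb EL}\le5\eta\nu.\qquad\blacksquare$$

### B. Lower bounds in Theorems 5 and 6

**Lemma 10.** *Let $\sigma\in\{0,1\}^k$ have independent Bernoulli$(p)$ coordinates. Consider an $N$-user protocol without a seed, whose inputs are determined by $\sigma$ and whose output has law $\nu_\sigma$ on $[k]$. For every $\lambda_0\in(0,1]$,*
$$\mathsf S:=\mathbb E\sum_y\sigma_y\min\{\nu_\sigma(y),\lambda_0\}\le\theta(r\varepsilon)+C\big(N\lambda_0^{r/(r+1)}\big)^{1/5},$$
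*where $C$ depends only on $r$ and $\varepsilon$.*

*Proof.* Put $\eta=(N\lambda_0^{r/(r+1)})^{1/5}$. Since $\mathsf S\le1$, we may assume $\eta\le1$. Let $\mu_i^\sigma$ be the message law of user $i$. Let $\ell_i$ be the minimum of these finitely many measures, taken pointwise on densities. Privacy gives $\ell_i\le\mu_i^\sigma\le e^\varepsilon\ell_i$.

For $j\ge1$, set
$$\lambda_j=2^{-j}\lambda_0,\qquad \eta_j=\eta/j^2,\qquad \varphi_j(s)=\min\{s,2\lambda_j\}-\min\{s,\lambda_j\}.$$
Each $\varphi_j$ is nondecreasing, $1$-Lipschitz and zero on $[0,\lambda_j]$. Also $\varphi_j(s)^2\le\lambda_js$ and $\sum_j\varphi_j(s)=\min\{s,\lambda_0\}$.

Fix $j$. For each $y$, apply Lemma 4 with parameters $\lambda_j,\eta_j$ to the probability that the server outputs $y$ given the messages. Evaluate all the resulting estimators $L_y$ on a single $N\times T_j$ array $W$ drawn from the laws $\mu_i^\sigma$. Put $S_y=\varphi_j(\Gamma L_y)$, which is a function of $W$ alone.

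Write $\nu=\nu_\sigma(y)$. Since $\varphi_j$ vanishes on $[0,\lambda_j]$, parts (c) and (b) of Lemma 4 give
$$\mathbb E\big[(\varphi_j(\nu)-S_y)_+\mid\sigma\big]\le5\eta_j\nu,\qquad \mathbb E\big[(S_y-\varphi_j(\Gamma\nu))_+\mid\sigma\big]\le2\Gamma^{3/2}\eta_j\nu .$$
Because $(1-p)\sigma_y-p(1-\sigma_y)=\sigma_y-p$, it follows that
$$\mathbb E\sum_y\Big[(1-p)\sigma_y\varphi_j(\nu_\sigma(y))-p(1-\sigma_y)\varphi_j(\Gamma\nu_\sigma(y))\Big]\le7\Gamma^{3/2}\eta_j+\mathbb E\sum_y(\sigma_y-p)S_y. \tag{12}$$

Let $\pi_y=\mathbb E[\sigma_y\mid W]$. The laws of $W$ under any two values of $\sigma$ have likelihood ratio at most $e^{\varepsilon NT_j}$. By Pinsker's inequality and independence of the $\sigma_y$,
$$2\sum_y\mathbb E(\pi_y-p)^2\le\sum_y\mathrm I(\sigma_y;W)\le\mathrm I(\sigma;W)\le\varepsilon NT_j,$$
where $\mathrm I$ is mutual information. Part (a) of Lemma 4 gives $\sum_y\mathbb ES_y^2\le\Gamma\lambda_j$. In the last term of (12) we may replace $\sigma_y$ by $\pi_y$. By Cauchy–Schwarz, that term is at most
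$$\big(\Gamma\lambda_j\varepsilon NT_j/2\big)^{1/2}\le C'\eta^{-3/2}j^3\big(N\lambda_j^{r/(r+1)}\big)^{1/2}\le C'\eta\,j^32^{-j/4},$$
with $C'=C'(r,\varepsilon)$.

Now sum (12) over $j$. Use $\sum_j\varphi_j(\Gamma\nu)\le\Gamma\nu$ and $\mathbb E\sum_y(1-\sigma_y)\nu_\sigma(y)\le1-\mathsf S$ to get
$$(1-p)\mathsf S-p\Gamma(1-\mathsf S)\le C\eta .$$
Since $1-p+p\Gamma\ge1$, this gives $\mathsf S\le\theta(r\varepsilon)+C\eta$. $\blacksquare$

**The hard inputs.** Suppose $\mathcal X$ is partitioned into $k$ cells of $Q_0$-mass $1/k$. Let $\Omega_\sigma$ be the union of the cells with $\sigma_y=1$, and let $s=Q_0(\Omega_\sigma)$. Give every user the distribution $P_\sigma$ whose density is constant on $\Omega_\sigma$ and on its complement, with
$$P_\sigma(\Omega_\sigma)=\min\{bs,\ 1-a(1-s)\}.$$
This mass is at least $s$, so $P_\sigma\in\mathcal P$. As a function of $s$, the mass is $b$-Lipschitz and equals $bp$ at $s=p$. Hence
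$$\mathbb EP_\sigma(\Omega_\sigma)\ge bp-\frac{b}{2\sqrt k}. \tag{13}$$

**A distinguishing event.** Let $\kappa=k/B$ and $\delta=(N\kappa^{-r/(r+1)})^{1/6}$. Assume $\delta\le1$, since (2) is trivial otherwise. Then $\kappa\ge1$ and $\delta\ge\kappa^{-1/6}\ge k^{-1/2}$. The choice $\lambda_0=1/(\delta\kappa)$ satisfies $\lambda_0\le1$ and $N\lambda_0^{r/(r+1)}\le\delta^5$.

Fix any protocol. Call a cell *heavy for $\sigma$* if, for some seed value, the output falls in it with conditional probability above $\lambda_0$. There are at most $B/\lambda_0=\delta k$ heavy cells, and their total $P_\sigma$-mass is at most $b\delta$. Let $\Omega'_\sigma$ be $\Omega_\sigma$ with the heavy cells removed. By (13), and by Lemma 10 applied to each seed value,
$$\bar x:=\mathbb EP_\sigma(\Omega'_\sigma)\ge bp-2b\delta,\qquad \bar y:=\Pr[Y\in\Omega'_\sigma]\le\theta(r\varepsilon)+C\delta .$$
By data processing and joint convexity, the worst-case divergence of the protocol is at least $d_f(\bar x,\bar y)$. For TV, this proves (2).

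Now let $\delta\to0$. If $\theta(r\varepsilon)\ge bp$, then $R_f(r\varepsilon)=0$ and there is nothing to prove. Otherwise every limit point $(x,y)$ of $(\bar x,\bar y)$ satisfies $y\le\theta(r\varepsilon)<bp\le x$. The function $d_f$ is nonnegative, convex and zero on the diagonal, so $d_f(x,y)\ge d_f(bp,\theta(r\varepsilon))$. It is also lower semicontinuous. Therefore $\liminf d_f(\bar x,\bar y)\ge R_f(r\varepsilon)$, which is Theorem 6(i).

If $Q_0$ is atomless, the partition exists for every $k$. Fix $N$ and $B$, take $r=1$, and let $k\to\infty$. Then $\delta\to0$, which gives the lower bound in Theorem 5. $\blacksquare$

### C. Upper bounds in Theorems 5 and 6

**The linear sampler.** The densities of $P$ and $A_t(P)$ are affine in $x_P$, and $(v,w)\mapsto wf(v/w)$ is convex. So $D_f(P,A_t(P))=Q_0(\phi(x_P))$ for a convex function $\phi$ on $[0,1]$. Using $a(1-p)=1-bp$ and $\theta(t')=\min\{bp,\theta(t)\}$, we get
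$$D_f(P,A_t(P))\le p\,\phi(1)+(1-p)\,\phi(0)=R_f(t). \tag{14}$$
Since $A_\varepsilon$ is affine, forwarding a random user's sample gives the law $A_\varepsilon(\bar P)$, and $\bar P\in\mathcal P$. This completes Theorem 5, and Theorem 6(ii) for $r=1$.

**Proof of Proposition 3.** Choose $n$ with $n/\kappa\to\infty$ and $N/n^{(r-1)/r}\to\infty$. For $u\in[B]$, let $Q_u$ be the empirical law of list $u$. We first find lists such that
$$\Big\|\frac1B\sum_us_u(Q_u-Q_0)\Big\|_1\le\omega:=\sqrt{\kappa/n}+\sqrt{2/n}\qquad\text{for all }s\in\{\pm1\}^B. \tag{15}$$
Draw all entries independently from $Q_0$ and fix $s$. Each coordinate of the vector in (15) has mean zero and variance at most $1/(kBn)$, so the norm has mean at most $\sqrt{\kappa/n}$. Changing one entry changes the norm by at most $2/(Bn)$. By McDiarmid's inequality, the bound fails for this $s$ with probability at most $e^{-B}$. Since $2^Be^{-B}<1$, suitable lists exist.

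Let $m^*$ be the number of crowded indices, and let $N'=\min\{N,n\}$. Then
$$\mathbb Em^*\ge n\binom{N'}{r}n^{-r}(1-1/n)^{n}\to\infty .$$
Increasing functions of distinct multinomial counts have nonpositive covariance [18], so $\operatorname{Var}m^*\le\mathbb Em^*$. We can therefore let $m\to\infty$ so slowly that $\Pr[m^*<m]$, $m^2/n$ and $(mr)^2/N$ all tend to zero.

The server selects indices and users without looking at the bits. Its selection is invariant in law under permutations of $[n]$ and of $[N]$. Given $m^*\ge m$, the selected indices and the selected users are therefore independent uniform samples without replacement.

Replace them by samples with replacement, with a fresh bit for each selected position. This changes the output law by at most $m^2/n+(mr)^2/N$ in TV. Given $U=u$, the trials are now independent. Each proposes $y\sim Q_u$ and accepts with probability $g(y)\ge g_0:=(1+e^\varepsilon)^{-r}$. Up to a further error $(1-g_0)^m$, the output law is $\frac1B\sum_ugQ_u/Q_u(g)$.

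Finally, $0\le g\le1$ and two applications of (15) give
$$\Big\|\frac1B\sum_u\frac{gQ_u}{Q_u(g)}-\frac{gQ_0}{Q_0(g)}\Big\|_1\le\frac1{g_0}\Big(\frac1B\sum_u|Q_u(g)-Q_0(g)|+\Big\|\frac1B\sum_uQ_u-Q_0\Big\|_1\Big)\le\frac{2\omega}{g_0}\to0.\qquad\blacksquare$$

**Proof of Theorem 6(ii) for $r\ge2$.** Take $t=r\varepsilon$ in (1), and let
$$q_i=\frac{\big(1+(e^{t'}-1)x_P\big)^{1/r}}{1+e^\varepsilon}.$$
Let $\alpha$ accept exactly when all $r$ bits equal one. Then $gQ_0/Q_0(g)=A_{r\varepsilon}(P)$. By Proposition 3, the TV distance from the output law to $A_{r\varepsilon}(P)$ tends to zero uniformly in $P$.

To pass to $D_f$, let the server replace its output by a draw from $Q_0$ with a fixed probability $s\in(0,1)$. On $[0,b]\times[s,\infty)$, the function $wf(v/w)$ is Lipschitz in $w$, uniformly in $v$. Indeed, its slopes are intercepts of tangents to $f$ on $[0,b/s]$, and these are bounded because $f(0)<\infty$. By (14) and convexity, the limit superior of the risk is at most $(1-s)R_f(r\varepsilon)+s\max_{[0,b]}f$. Let $s\to0$. $\blacksquare$

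**Proof of Theorem 6(iii).** Take $q_i=(1+(e^\varepsilon-1)x_{P_i})/(1+e^\varepsilon)$. Then $b^{-1}d\bar P/dQ_0=\Lambda(\bar q)$ for an increasing affine function $\Lambda$ of slope at most $\coth(\varepsilon/2)$, with $\Lambda(1)\ge1$. Let $\alpha$ be $\Lambda$ of the average of the $r$ bits, clipped to $[0,1]$.

The average of $r$ independent bits has standard deviation at most $1/(2\sqrt r)$. Hence, pointwise,
$$\big|bg-d\bar P/dQ_0\big|\le b\coth(\varepsilon/2)/(2\sqrt r).$$
Normalizing $bg$ at most doubles the $L^1(Q_0)$ error, and TV is half the $L^1$ distance. Proposition 3 completes the proof. $\blacksquare$

**Proof of Corollary 7.** If $\liminf\log N/\log\kappa\ge1$, then part (iii) applies for every $r$, so both risks tend to zero. Otherwise part (i) applies along a subsequence for some $r$. When $a=0$, its bound is $R_{\rm TV}(r\varepsilon)=1-\theta(r\varepsilon)>0$. $\blacksquare$

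### D. Proof of Theorem 8

Choose a $\delta/2$-net of the set of output laws in the norm $\|\cdot\|_1$, consisting of at most $(1+4/\delta)^k$ output laws. Fix an input profile for each net point. Let $\ell_i$ be the minimum of user $i$'s message laws over these profiles.

Apply Lemma 4 to each output $y$, with $\eta=\delta/(8\sqrt\Gamma+28)$ and $\lambda=\eta/k$. An array $W$ then defines a box $\prod_y[L_y,\Gamma L_y]$. If $W$ is drawn under the profile of a net point $\nu$, the expected distance from $\nu$ to the box is at most
$$\sum_y\mathbb E\big[(L_y-\nu(y))_++(\nu(y)-\Gamma L_y)_+\big]\le(2\sqrt\Gamma+5)\eta+2k\lambda=\delta/4 .$$
So the distance is at most $\delta/2$ with probability at least $1/2$. If $W$ is instead drawn under one fixed profile, privacy shows that this probability is at least $e^{-\varepsilon NT}/2$.

Draw $M=\lceil2e^{\varepsilon NT}k\log(1+4/\delta)\rceil+1$ independent arrays under the fixed profile. By a union bound, with positive probability every net point is within $\delta/2$ of some box. Every output law is then within $\delta$ of some box. Moreover, $\log M\le C(r,\varepsilon,\delta)Nk^{1/(r+1)}$.

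Discard the boxes with $L=0$, which are at distance $1>\delta$ from every distribution. Assign to each remaining box the set of probability vectors it contains, or the singleton $\{L/\|L\|_1\}$ if it contains none. Either set is an $r\varepsilon$-mollifier.

A point $v$ of the box is within $|\|v\|_1-1|$ of this set. In the first case, move $v$ towards $L$ or $\Gamma L$ until its mass is one. In the second case, $v$ is coordinatewise comparable with $L/\|L\|_1$. Every output law is thus within $2\delta$ of one of the mollifiers in $\|\cdot\|_1$, and hence within $\delta$ in TV. $\blacksquare$

### E. Proof of Theorem 9

**Upper bound.** The seed consists of $n=\lceil b\log b\rceil$ independent pairs $(y_j,v_j)\sim Q_0\otimes\mathrm{Unif}[0,1]$. Each user finds the first index $j^*$ with $bv_{j^*}\le(dP/dQ_0)(y_{j^*})$, taking $j^*=1$ if there is none. All users find the same index, and the law of $y_{j^*}$ is within $(1-1/b)^n\le1/b$ of $P$ in TV.

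Let $q$ attain $c_\varepsilon$, and put $q'=qe^\varepsilon/(qe^\varepsilon+1-q)$. Each user sends $n$ independent bits, of mean $q'$ at $j^*$ and mean $q$ elsewhere. Relative to $\mathrm{Bernoulli}(q)^{\otimes n}$, the message density takes only the values $q'/q$ and $(1-q')/(1-q)$. Their ratio is $e^\varepsilon$, so the message is $\varepsilon$-private.

The server outputs the point whose index received the most ones. Fix $q''\in(q,q')$ with $(1+\gamma)\,\mathrm{kl}(q'',q)>c_\varepsilon$. By the Hoeffding and Chernoff bounds, the server misses $j^*$ with probability at most
$$e^{-2N(q'-q'')^2}+n\,e^{-N\mathrm{kl}(q'',q)}\to0 .$$

**Lower bound.** Use the inputs $P_\sigma$ of Appendix B, where now $p=1/b$. Fix a seed value and define $\ell_i$ as in Lemma 10. Let $l_i$ be its mass and put $\mu_i^0=\ell_i/l_i$.

The density $d\mu_i^\sigma/d\mu_i^0$ has mean one under $\mu_i^0$ and takes values in $[l_i,e^\varepsilon l_i]$. By convexity of $s\log s$, the KL divergence is largest when the density takes only the two endpoint values. Hence $\mathrm{KL}(\mu_i^\sigma,\mu_i^0)\le c_\varepsilon$.

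Put $s=(\gamma/2)\log b$. By Hoeffding's inequality, the log-likelihood ratio of all the messages exceeds $Nc_\varepsilon+s$ with probability at most $\exp(-2s^2/(N\varepsilon^2))$. If the messages are drawn from $\prod_i\mu_i^0$, the output is independent of $\sigma$ and lies in $\Omega_\sigma$ with probability $1/b$. Therefore
$$\Pr[Y\in\Omega_\sigma]\le\frac{e^{Nc_\varepsilon+s}}{b}+\exp\Big(-\frac{2s^2}{N\varepsilon^2}\Big)\le b^{-\gamma/2}+b^{-\gamma^2c_\varepsilon/(2\varepsilon^2)} .$$
This bound holds for every seed value and every $k$. By (13), $\mathbb EP_\sigma(\Omega_\sigma)\to1$ as $k\to\infty$. The TV risk is thus at least one minus the right side, which tends to one as $b\to\infty$. $\blacksquare$
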